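# Hellinger–Kantorovich Gradient Flows: Global Entropy Decay, Reverse Hypercontractivity, and Talagrand's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the targets for which the relative entropy decays exponentially along the spherical Hellinger–Kantorovich (Wasserstein–Fisher–Rao) gradient flow, with constants independent of the initial measure. Suppose that the Hessian of the potential is bounded below. Then such decay holds uniformly over all tensor powers of the target if and only if the target satisfies Talagrand's transport inequality. It holds for the target alone if and only if the target has a spectral gap and Gaussian tails. For arbitrary potentials we prove the corresponding equivalences with reverse hypercontractivity and reverse hyperboundedness of the Langevin semigroup. Any dimension-free decay improves itself to twice the birth–death rate, the best universal exponent, and it sets in at a cutoff time that we identify. Polyak–Łojasiewicz inequalities cannot give these results: for every power entropy, such an inequality holds in the combined geometry only if it holds in one of the two components. The main tool is a monotonicity formula that compares the flow over two time horizons.

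**MSC (2020) Subject Classifications.** Primary: 49Q22. Secondary: 35K57, 39B62, 60E15.

## 1 Introduction

The convergence theory of the Fokker–Planck equation rests on an equivalence. Exponential decay of the relative entropy, the logarithmic Sobolev inequality, and hypercontractivity are the same property of the target (Gross, 1975; Bakry et al., 2014). Otto and Villani (2000) placed Talagrand's transport inequality one step below this property. We show that the weaker inequality takes over when birth and death of mass are added to the dynamics.

**Sampling with birth and death.** Let $\pi=e^{-V}dx$ be a probability measure, and write $H(\rho)=\mathrm D_{\rm KL}(\rho|\pi)$. The gradient flow of $H$ in the spherical Hellinger–Kantorovich (SHK) geometry (Liero et al., 2018; Laschos and Mielke, 2019) is

$$\dot\rho=\alpha\operatorname{div}\Big(\rho\nabla\log\frac{d\rho}{d\pi}\Big)-\beta\rho\Big(\log\frac{d\rho}{d\pi}-H(\rho)\Big),\qquad\alpha,\beta>0.\tag{SHK}$$

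It is also called birth–death Langevin dynamics (Lu et al., 2019). The reaction term is meant to carry mass across barriers that diffusion crosses slowly.

**Global exponential decay.** Mielke and Zhu (2025) asked for precise conditions under which such flows converge globally, without a lower bound on $d\rho_0/d\pi$. They proved Łojasiewicz inequalities for power entropies and introduced a shape–mass decomposition. For the relative entropy their condition is the log-Sobolev inequality, and their rate is that of the diffusion alone. We answer the following form of their question.

> For which targets are there constants $C,c>0$ such that $H(\rho_t)\le Ce^{-ct}H(\rho_0)$ for all $\rho_0$ and all $t\ge 0$?

There are three versions. One may require $C=1$, which is the Łojasiewicz inequality. One may require the same $C,c$ for all powers $\pi^{\otimes n}$, as in estimates for high-dimensional sampling. Or one may impose neither requirement.

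**From log-Sobolev to Talagrand.** Let $I(\rho)=\int|\nabla\log\frac{d\rho}{d\pi}|^2d\rho$, and let $P_t$ be the semigroup generated by $\Delta-\nabla V\cdot\nabla$. Denote by $c_{\rm LSI},c_{\rm T},c_{\rm P}\ge0$ the best constants in

$$c_{\rm LSI}H(\rho)\le I(\rho),\qquad\frac{c_{\rm T}}4W_2^2(\rho,\pi)\le H(\rho),\qquad c_{\rm P}\operatorname{Var}_\pi f\le\int|\nabla f|^2d\pi .$$

We say that (LSI), (T), or (P) holds if the corresponding constant is positive. Put $\|f\|_0=\exp\int\log f\,d\pi$. The semigroup is *reverse hypercontractive* if, for some $t>0$ and $q\in(0,1]$,

$$\|P_tf\|_0\ge\|f\|_q\quad\text{for all }f>0\text{ with }\log f\text{ bounded}.\tag{RHC}$$

It is *reverse hyperbounded*, written (RHB), if this holds up to a positive constant factor. The target has *Gaussian tails* if $\int e^{\varepsilon|x|^2}d\pi<\infty$ for some $\varepsilon>0$.

**Overview of the main results.** Every condition in Table 1 is necessary and sufficient.

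| Form of the decay | Arbitrary potential | $\nabla^2V\ge-K$ for some $K\ge0$ |
|---|---|---|
| $C=1$ (Thm. 3.1) | (LSI) | (LSI) |
| Same $C,c$ for all $\pi^{\otimes n}$ (Thms. 4.7, 4.8) | (RHC) | (T) |
| Some $C,c$ for $\pi$ (Thm. 5.1) | (P) and (RHB) | (P) and Gaussian tails |

*Table 1: Global exponential decay of the relative entropy along (SHK).*

The three rows differ even in one dimension with bounded Hessian (Example 5.2). For $\beta=0$, all three entries in the last column are (LSI) (Remark 5.3).

The middle row is quantitative. We attach to $(\pi,\alpha,\beta)$ a number $R\in(1,\infty]$, which is finite exactly under (RHC). If it is finite, set $t_*=\beta^{-1}\log R$. Then

$$1-\sqrt3\,e^{\beta(t-t_*)/2}\ \le\ \sup_n\sup_{\rho_0}\frac{H(\rho_t)}{H(\rho_0)}\ \le\ 64\,e^{-2\beta(t-t_*)},\tag{1.1}$$

where the inner supremum refers to the target $\pi^{\otimes n}$. If $\nabla^2V\ge-K$, then

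$$1+\frac{\beta}{\alpha c_{\rm T}}\le R\le e\Big(1+\frac{\beta+\alpha K}{\alpha c_{\rm T}}\Big),\qquad\lim_{\beta/\alpha\to\infty}\frac{\beta}{\alpha R}=c_{\rm T}.\tag{1.2}$$

So, when $R$ is large, the worst-case entropy stays almost constant until $t_*$ and then falls at rate $2\beta$. For $\beta\ge\alpha K$, the cutoff time is $\beta^{-1}\log(1+\beta/(\alpha c_{\rm T}))$, up to a universal multiple of $\beta^{-1}$.

**Other related works.** For $\alpha=\beta=1$, Lu et al. (2019) obtained rates close to $2$ from a lower bound on $d\rho_0/d\pi$ and small initial entropy. Lu et al. (2023) removed the second assumption. Domingo-Enrich and Pooladian (2023) identified the exponent $2$ for pure birth–death dynamics, whose functional inequalities are studied by Carrillo et al. (2024). Kondratyev and Vorotnikov (2019, 2020) proved entropy-production inequalities on bounded domains, and Liero et al. (2025) treated Gaussian solutions. Crucinio and Pathiraja (2026) obtained an additive rate without a warm start, for a class of strongly log-concave targets and initial measures. Their prefactor is the symmetrized divergence. These works give sufficient conditions. We know of no earlier characterization of the targets.

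Reverse hypercontractivity goes back to Borell (1982); see also Mossel et al. (2013). Conforti and Ripani (2020) showed that (RHC) is dual to a Talagrand inequality for the Schrödinger cost, that it tensorizes, and that it lies between (LSI) and (T). They also note that time multiplied by the Schrödinger cost increases with time. Our Proposition 4.4 is a nonlinear counterpart of that monotonicity, and it uses the forward–backward interpolation of Schrödinger bridge theory. Gozlan (2009) characterized (T) by dimension-free concentration. Gozlan et al. (2011) characterized it by a log-Sobolev inequality restricted to semiconvex functions, which suggested the link studied here.

**Organization of the paper.** Section 2 sets up the flow. Section 3 classifies the Łojasiewicz inequalities. Section 4 proves (1.1) and (1.2) and treats positive measures. Section 5 concerns a single target. The appendix contains the remaining computations.

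**Notation.** We write $\theta_t=e^{-\beta t}$, $\|f\|_q=(\int|f|^qd\pi)^{1/q}$, and $\mathcal E(f)=\int|\nabla f|^2d\pi$. The class $\mathcal A$ consists of the positive functions with bounded logarithm. A probability measure is *regular* if its density with respect to $\pi$ lies in $\mathcal A$. We use the same symbols for $\pi$ and for its powers.

## 2 Preliminaries

### 2.1 Targets and known inequalities

Let $\Omega\subset\mathbb R^d$ be open and connected, and let $V\in C(\Omega)$. Let $L$ be the self-adjoint generator associated with $\mathcal E$ on $W^{1,2}(\pi)$, and let $P_t=e^{tL}$. Where stated, we assume semiconvexity:

$$\Omega=\mathbb R^d,\qquad V\in C^2,\qquad\nabla^2V\ge-K\ \text{ with }K\ge0.\tag{SC}$$

For $f\in\mathcal A$ and $q>0$, the Gibbs principle reads

$$\log\|f\|_q=\max_{\nu}\Big\{\int\log f\,d\nu-\frac1qH(\nu)\Big\}.\tag{2.1}$$

The maximum is over probability measures and is attained at a regular one. For nonzero $f\in L^1_+(\pi)$ and $0<q<1$, Jensen's inequality gives

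$$\log\|f\|_q\ge\log\|f\|_1-\Big(\frac1q-1\Big)H\Big(\frac{f\pi}{\|f\|_1}\Big).\tag{2.2}$$

We use four published facts.

**(F1)** If $t,h>0$ and $\int_AP_t1_{A^c}\,d\pi\ge h\pi(A)$ whenever $\pi(A)\le\frac12$, then (P) holds. Indeed, Cheeger's inequality (Lawler and Sokal, 1988) gives $\frac{h^2}8\operatorname{Var}_\pi f\le\int f(f-P_tf)\,d\pi\le t\mathcal E(f)$.

**(F2)** A defective inequality $H\le C(I+1)$ together with (P) implies (LSI). This is Rothaus's lemma (Bakry et al., 2014, Section 5.1).

**(F3)** The constants $c_{\rm LSI}$ and $c_{\rm T}$ are the same for $\pi$ and $\pi^{\otimes n}$ (Gross, 1975; Talagrand, 1996). Moreover, $c_{\rm T}\ge c$ if there is $s_0$ such that
$$\pi^{\otimes n}\{\operatorname{dist}(\cdot,A)>s\}\le e^{-c(s-s_0)^2/4}$$
for all $n$, all $s\ge s_0$, and all $A$ with $\pi^{\otimes n}(A)\ge\frac12$ (Gozlan, 2009).

**(F4)** Under (SC), $H$ is $(-K)$-convex along $W_2$-geodesics (Villani, 2009). Also, the log-Harnack inequality (Bobkov et al., 2001; Wang, 2010) gives, for $f\in\mathcal A$,
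$$P_s\log f(x)\le\log P_sf(y)+\Big(\frac1{4s}+\frac K2\Big)|x-y|^2.$$

### 2.2 The Hellinger–Kantorovich semigroup

In terms of $u=d\mu/d\pi$, the Hellinger–Kantorovich (HK) flow on positive measures is

$$\dot u=\alpha Lu-\beta u\log u.\tag{HK}$$

For data in $\mathcal A$, we may make the nonlinearity globally Lipschitz by changing it outside a compact subinterval of $(0,\infty)$ that contains $1$ and the range of the data. Standard semilinear theory then gives a unique solution $S_tu$. It is continuous in $L^2(\pi)$, and in $W^{1,2}(\pi)$ if $u\in W^{1,2}(\pi)$. Both $\partial_tS_tu$ and $LS_tu$ belong to $L^2_{\rm loc}((0,\infty);L^2(\pi))$.

Testing a difference with its positive part proves the comparison principle for weak sub- and supersolutions. In particular, $S_tu$ stays in the chosen interval. These facts justify the differentiations and integrations by parts below.

**Lemma 2.1 (Comparison estimates).** *For $u,v\in\mathcal A$, $c>0$, and $\delta\in[0,1]$:*

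*(a) $S_t$ preserves order, $S_t(cu)=c^{\theta_t}S_tu$, and $S_t(u^{\otimes n})=(S_tu)^{\otimes n}$;*

*(b) $S_t(u+v)\le S_tu+S_tv$ and $S_t(u^{1-\delta}v^\delta)\le(S_tu)^{1-\delta}(S_tv)^\delta$;*

*(c) $P_{\alpha t}(u^{\theta_t})\le S_tu\le(P_{\alpha t}u)^{\theta_t}$.*

**Proof.** Part (a) follows from comparison and uniqueness.

A sum of solutions is a supersolution because $x\log x$ is superadditive. The function $g=(S_tu)^{1-\delta}(S_tv)^\delta$ satisfies
$$\dot g-\alpha Lg+\beta g\log g=\alpha\delta(1-\delta)\,g\,|\nabla\log(S_tu/S_tv)|^2\ge0.$$
This proves (b).

Let $a=a_0e^{\beta s}$ and $g=(S_su)^a$. Then $(\partial_s-\alpha L)g=-\alpha a(a-1)g|\nabla\log S_su|^2$. The choices $a_0=\theta_t$ and $a_0=1$ give (c). ∎

By (b) and (c), $\|S_tu-S_tv\|_1\le\|u-v\|_1^{\theta_t}$. Hence $S_t$ extends continuously to $L^1_+(\pi)$, and Lemma 2.1 persists. This defines the flow for general data.

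Following Mielke and Zhu (2025, Section 5.3), write $(S_tu)\pi=z_t\rho_t$ with $z_t=\|S_tu\|_1$. For $u\in\mathcal A$, the shape $\rho_t$ solves (SHK), and differentiation gives

$$-\frac d{dt}H(\rho_t)=\alpha I(\rho_t)+\beta\operatorname{Var}_{\rho_t}\Big(\log\frac{d\rho_t}{d\pi}\Big),\tag{2.3}$$

$$e^{\beta t}\log z_t=\log z_0-\beta\int_0^te^{\beta s}H(\rho_s)\,ds.\tag{2.4}$$

**Definition 2.2 (Contraction coefficients).** For the target $\pi^{\otimes n}$, let
$$\eta_n(t)=\sup\Big\{\frac{H(\rho_t)}{H(\rho_0)}:0<H(\rho_0)<\infty\Big\},\qquad\eta_\infty(t)=\sup_n\eta_n(t).$$

It suffices to take regular $\rho_0$. Indeed, the normalized truncations of a density converge in $L^1$ and in entropy, and $H$ is lower semicontinuous. By (2.3) the coefficients are at most $1$ and nonincreasing. They are also submultiplicative. So $\eta_n$ decays exponentially if and only if $\eta_n(T)<1$ for some $T$.

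## 3 Functional inequalities: Łojasiewicz in the SHK geometry

Let $\varphi_p(x)=\frac{x^p-px+p-1}{p(p-1)}$ and $\varphi_1(x)=x\log x-x+1$. The SHK Łojasiewicz inequality asks for $c>0$ such that

$$\alpha\int|\nabla\varphi_p'(u)|^2d\rho+\beta\operatorname{Var}_\rho\varphi_p'(u)\ge c\int\varphi_p(u)\,d\pi\tag{Ł}$$

for all probability measures $\rho=u\pi$ with $u\in\mathcal A\cap W^{1,2}(\pi)$. For $p=1$, it is equivalent to $\eta_1(t)\le e^{-ct}$ by (2.3).

Mielke and Zhu (2025, Section 4) showed that the variance term alone suffices when $p\le\frac12$. For $p>\frac12$ they use the transport term alone. We show that there are no further cases.

**Theorem 3.1 (Classification of Łojasiewicz inequalities).** *Let $p>\frac12$ and $k=2/(2p-1)$. The following are equivalent:*

*(i) (Ł) holds for some $c>0$;*

*(ii) (Ł) holds for some $c>0$ without the variance term;*

*(iii) (P) holds, if $p>1$; (LSI) holds, if $p=1$; (P) holds and $W^{1,2}(\pi)\hookrightarrow L^k(\pi)$, if $p<1$.*

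*For $p=1$, the largest $c$ valid for all powers $\pi^{\otimes n}$ is $\alpha c_{\rm LSI}$, whatever the value of $\beta$.*

**Proof.** Clearly (ii) implies (i). The transport term equals $\alpha k^2\mathcal E(u^{1/k})$.

*Step 1: (i) implies (P).* Suppose that (P) fails, and let $0<\varepsilon\le\frac1{12}$. By (F1) there is a set $A$ with $0<\pi(A)\le\frac12$ and $\int_AP_11_{A^c}\,d\pi\le\varepsilon\pi(A)$. The function $g=P_11_A$ satisfies
$$\|g-1_A\|_1\le2\varepsilon\pi(A),\qquad\mathcal E(g)\le\varepsilon\pi(A).$$
The second bound follows from the spectral theorem and $xe^{-2x}\le1-e^{-x}$. The set $E=\{|g-1_A|\ge\frac13\}$ has measure at most $6\varepsilon\pi(A)$.

For small $\delta>0$, put $f=\min\{1,\max\{2-3g,\delta\}\}$. Then $f=1$ on $A^c\setminus E$ and $f=\delta$ on $A\setminus E$. Take $u=f^k/z$ with $z=\int f^kd\pi\in[\frac14,1]$. The transport term is $O(\varepsilon\pi(A))$.

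Since $\varphi_p'(u)$ differs from $z^{1-p}\varphi_p'(f^k)$ by a constant,
$$\operatorname{Var}_\rho\varphi_p'(u)\le z^{1-2p}\int f^k\varphi_p'(f^k)^2d\pi .$$
As $p>\frac12$, the function $x\varphi_p'(x)^2$ is bounded on $(0,1]$ and tends to zero at both ends. So the variance is $O(\varepsilon\pi(A))$ when $\delta$ is small enough. But $\int\varphi_p(u)\,d\pi\ge\frac12\varphi_p(\frac12)\pi(A)$. Letting $\varepsilon\to0$ contradicts (i).

*Step 2: the case $p=1$.* Assume (i), and let $w=\log u$. Let $X$ have law $\rho$, and let $\xi$ be an independent standard normal variable. For $\tau>0$, put $Y=w(X)+\tau\xi$.

The conditional law $\rho^y$ of $X$ given $Y=y$ has density $u_y\propto u\,e^{-(y-w)^2/(2\tau^2)}$, which is admissible in (Ł). We have
$$\nabla\log u_Y(X)=(1+\xi/\tau)\nabla w(X),\qquad\log u_Y(X)=-\tau\xi-\tfrac12\xi^2+(\text{a function of }Y).$$
Apply (Ł) to $\rho^y$ and average over $y$. Entropy is convex, and a mean conditional variance is at most the variance. Therefore

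$$cH(\rho)\le\alpha(1+\tau^{-2})I(\rho)+\beta\big(\tau^2+\tfrac12\big).\tag{3.1}$$

Step 1 and (F2) give (LSI), which is (ii).

If $c$ works for all powers, apply (3.1) to $\rho^{\otimes n}$ and divide by $n$. Letting $n\to\infty$ and then $\tau\to\infty$ gives $c\le\alpha c_{\rm LSI}$. The constant $\alpha c_{\rm LSI}$ is admissible by (F3).

*Step 3: the case $p\ne1$.* Put $f=u^{1/k}$, so that $\|f\|_k=1$. We have
$$\int\varphi_p(u)\,d\pi=\frac{\int u^pd\pi-1}{p(p-1)},\qquad\int u^pd\pi\le\|f\|_2,\qquad\operatorname{Var}_\rho\varphi_p'(u)\le\frac{\|f\|_2^2}{(p-1)^2}.$$

Let $p<1$. Then (i) gives $1-\|f\|_2\le C\|f\|_{W^{1,2}}^2$, so $\|f\|_{W^{1,2}}$ is bounded away from zero. Homogeneity and truncation yield the embedding in (iii). Conversely, assume (iii) and put $\bar f=\int f\,d\pi\le1$. We use $\varphi_p(x)\le C(\sqrt x-1)^2$ and

$$\int(\sqrt u-1)^2d\pi\le2\operatorname{Var}_\pi\sqrt u.\tag{3.2}$$

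The mean value theorem and Hölder's inequality give
$$\operatorname{Var}_\pi\sqrt u\le\int(f^{k/2}-\bar f^{k/2})^2d\pi\le C\|f-\bar f\|_k^2\le C'\mathcal E(f).$$
This proves (ii).

Let $p>1$, assume (P), and put $M=\|f\|_2\ge1$. Hölder's inequality gives $\|f\|_1\le M^{1-\vartheta}$ for some $\vartheta=\vartheta(k)\in(0,1]$. Hence
$$\operatorname{Var}_\pi f\ge M^2(1-M^{-2\vartheta})\ge\vartheta(M^2-1)\ge\vartheta\Big(\int u^pd\pi-1\Big),$$
and (ii) follows. ∎

**Remark 3.2 (Bounded domains).** On a bounded Lipschitz domain with bounded $V$, (Ł) fails exactly for $\frac12<p<1-\frac1d$. So the range in the summary table of Mielke and Zhu (2025) is optimal. The threshold $1-\frac2d$ in their bounded-domain theorem should be read as $1-\frac1d$.

## 4 Dimension-free decay of spherical HK gradient flows

### 4.1 Shape–mass analysis: the asymptotic mass

By (2.4), the mass of the HK flow records the whole history of the entropy of the shape. We use the mass to control the shape.

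**Definition 4.1.** Let
$$R=1+\sup_n\sup_{\rho_0}\frac{\beta\int_0^\infty e^{\beta t}H(\rho_t)\,dt}{H(\rho_0)}\in(1,\infty],\qquad c_{\rm HK}=\frac{\beta}{\alpha(R-1)}.$$
The inner supremum is over regular $\rho_0\ne\pi^{\otimes n}$.

For $u\in\mathcal A$, $q>0$, and the probability measure $\nu_t\propto(S_tu)^q\pi$, differentiation gives

$$\frac d{dt}\Big(e^{\beta t}\log\|S_tu\|_q\Big)=\frac{e^{\beta t}}{q^2}\Big(\alpha(1-q)I(\nu_t)-\beta qH(\nu_t)\Big).\tag{4.1}$$

For $q=0$ the derivative is $\alpha e^{\beta t}\mathcal E(\log S_tu)$. Thus $e^{\beta t}\log\|S_tu\|_q$ increases for $q=0$ and decreases for $q=1$.

Lemma 2.1(a) gives $\|\log S_tu\|_\infty\le\theta_t\|\log u\|_\infty$. By Hoeffding's lemma, the two quantities therefore differ by at most $\frac12\theta_t\|\log u\|_\infty^2$. Hence

$$\Phi(u)=\lim_{t\to\infty}e^{\beta t}\log\|S_tu\|_q$$

exists and is the same for all $q\in[0,1]$. Moreover,

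$$e^{\beta t}\log\|S_tu\|_0\le\Phi(u)\le e^{\beta t}\log\|S_tu\|_1,\qquad\Phi(S_tu)=\theta_t\Phi(u),\tag{4.2}$$

$$\Phi(u)=\log\|u\|_1-\beta\int_0^\infty e^{\beta t}H(\rho_t)\,dt.\tag{4.3}$$

By Lemma 2.1, $e^\Phi$ is monotone and homogeneous of degree one, $\Phi(u^{\otimes n})=n\Phi(u)$, and $\lambda\mapsto\Phi(u^\lambda)$ is convex.

The next lemma is the usual weak-type argument followed by the tensor power trick.

**Lemma 4.2 (From sets to functions).** *Let $N:\mathcal A\to(0,\infty)$ be monotone and homogeneous of degree one, and let $\kappa,b>0$. Suppose that $N(f)\ge\kappa\pi(A)^{1/b}$ whenever $1_A\le f\le1$. Then*
$$N(u)\ge\kappa(1-q/b)^{1/q}\|u\|_q\qquad(0<q<b).$$
*If the hypothesis holds on all powers and $N(u^{\otimes n})=N(u)^n$, then $N(u)\ge\|u\|_b$.*

**Proof.** For $\lambda>0$ we have $N(u)\ge\lambda N(\min\{u/\lambda,1\})\ge\kappa\lambda\,\pi(u\ge\lambda)^{1/b}$. With $M=N(u)/\kappa$,
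$$\|u\|_q^q\le\int_0^\infty q\lambda^{q-1}\min\{1,(M/\lambda)^b\}\,d\lambda=\frac{M^q}{1-q/b}.$$
For the last claim, apply this to $u^{\otimes n}$ and take $n$th roots. Then let $n\to\infty$ and $q\uparrow b$. ∎

**Proposition 4.3 (Dual form of $R$).** *For $0<r<1$, we have $R\le1/r$ if and only if $\Phi(u)\ge\log\|u\|_r$ for all $u\in\mathcal A$ on all powers.*

**Proof.** Sufficiency follows from (4.3) and (2.2).

Suppose that $R\le1/r$, and let $f\in\mathcal A$ satisfy $1_A\le f\le1$ with $\pi(A)>0$. For small $\delta>0$ we have $f\ge f_\delta:=\max\{1_A,\delta\}$. By (4.3),
$$\Phi(f)\ge\log\|f_\delta\|_1-\Big(\frac1r-1\Big)H\Big(\frac{f_\delta\pi}{\|f_\delta\|_1}\Big)\longrightarrow\frac1r\log\pi(A)\qquad(\delta\to0).$$
Apply Lemma 4.2 to $N=e^\Phi$. ∎

### 4.2 A monotonicity formula for the time horizon

Finiteness of $R$ requires decay faster than $e^{-\beta t}$, whereas $\eta_\infty(T)<1$ may give an arbitrarily small rate. The following formula closes this gap. It shows that a long run of the flow is dominated by a short run from a power of the initial density.

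**Proposition 4.4 (Time compression).** *Let $T>0$ and $0<\varepsilon<1$. Define $T'$ by $1-\theta_{T'}=\varepsilon(1-\theta_T)$. For every $u\in\mathcal A$ and every regular $\nu$,*

$$\frac1{\theta_T}\Big(\int\log S_Tu\,d\nu-\frac12H(\nu)\Big)\le\frac\varepsilon{\theta_{T'}}\Big(\int\log S_{T'}(u^{1/\varepsilon})\,d\nu-\frac12H(\nu)\Big).\tag{4.4}$$

**Proof.** Define $\sigma(s)$ by $1-e^{-\beta\sigma}=\varepsilon(1-e^{-\beta s})$. Then $\sigma(T)=T'$ and $\dot\sigma=\varepsilon e^{\beta(\sigma-s)}\in(0,1)$. Put
$$U_s=S_su,\qquad G_s=S_{\sigma(s)}(u^{1/\varepsilon}).$$
Let $B$ solve the linear backward equation
$$\partial_sB=-\alpha LB+\beta B\log U_s,\qquad B_T=\frac1{U_T}\frac{d\nu}{d\pi}.$$
Its potential is bounded, so $\log B_s$ is bounded uniformly on $[0,T]$.

Set $\nu_s=U_sB_s\pi$, $X=\nabla\log U_s$, $Y=\nabla\log B_s$, and $Z=\nabla\log G_s$. Since $\partial_s(UB)=\alpha(BLU-ULB)$,
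$$\frac d{ds}\int\psi\,d\nu_s=\alpha\int(Y-X)\cdot\nabla\psi\,d\nu_s$$
for bounded $\psi\in W^{1,2}(\pi)$. In particular, each $\nu_s$ is a probability measure. Combining this identity with the equations for $U$ and $G$ gives

$$\begin{aligned}
\frac d{ds}\Big(e^{\beta s}\int\log U_s\,d\nu_s\Big)&=-\alpha e^{\beta s}\int|X|^2d\nu_s,\\
\frac d{ds}H(\nu_s)&=\alpha\int(|Y|^2-|X|^2)\,d\nu_s,\\
\frac d{ds}\Big(e^{\beta\sigma}\int\log G_s\,d\nu_s\Big)&=\alpha e^{\beta\sigma}\int\Big(\dot\sigma|Z|^2-\big((1+\dot\sigma)X-(1-\dot\sigma)Y\big)\cdot Z\Big)d\nu_s.
\end{aligned}$$

Minimize the last integrand over $Z$ and use the convexity of $|\cdot|^2$. The integrand is at least
$$-\frac{|(1+\dot\sigma)X-(1-\dot\sigma)Y|^2}{4\dot\sigma}\ge-\frac{|X|^2}{\dot\sigma}-\frac{1-\dot\sigma}{2\dot\sigma}(|Y|^2-|X|^2).$$

Let $k(s)=\frac12(e^{\beta s}-\varepsilon e^{\beta\sigma})=\frac12e^{\beta s}(1-\dot\sigma)$. Then $k\ge0$ and $\dot k=\frac\beta2e^{\beta s}(1-\dot\sigma^2)\ge0$. Define
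$$J(s)=\varepsilon e^{\beta\sigma}\int\log G_s\,d\nu_s-e^{\beta s}\int\log U_s\,d\nu_s+k(s)H(\nu_s).$$
This function is continuous on $[0,T]$ and locally absolutely continuous in the interior. Since $\varepsilon e^{\beta\sigma}/\dot\sigma=e^{\beta s}$, the relations above give $\dot J\ge\dot k\,H(\nu_s)\ge0$. Hence $J(T)\ge J(0)=k(0)H(\nu_0)\ge0$, which is (4.4). ∎

**Corollary 4.5 (Asymptotic mass and the linear semigroup).** *For $u\in\mathcal A$ and $t>0$,*
$$\frac1{\theta_t}\log\big\|P_{\alpha t}(u^{\theta_t})\big\|_0\le\Phi(u)\le(1-\theta_t)\log\big\|P_{\alpha t}\big(u^{1/(1-\theta_t)}\big)\big\|_0.$$

**Proof.** The first inequality follows from (4.2) and Lemma 2.1(c).

For the second, use (4.4) with $\nu=\pi$ and $\varepsilon=1-\theta_t$, so that $T'<t$. By Jensen's inequality, $\|P_sf\|_0$ increases with $s$. Lemma 2.1(c) therefore bounds the right side of (4.4) by $\varepsilon\log\|P_{\alpha t}(u^{1/\varepsilon})\|_0$. Let $T\to\infty$. ∎

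**Proposition 4.6 (Self-improvement).** *Let $T>0$ and $y\ge1$.*

*(a) If $\eta_1(T)\le1-1/y$, there are $T'>0$, $r\in(0,1)$, and $D\ge0$ such that*

$$\log\|S_{T'}f\|_r\ge\theta_{T'}\log\|f\|_r-D\qquad(f\in\mathcal A).\tag{4.5}$$

*(b) If $\eta_\infty(T)\le1-1/y$, then (4.5) holds on all powers with $D=0$ and $r=\dfrac{\theta_T}{y(2y+1)}$.*

**Proof.** Put $\theta=\theta_T$ and $a=1/(1+y)$. The flow from $1_A$ has initial shape entropy $-\log\pi(A)$. By Lemma 2.1(c), its mass satisfies $z_T\ge\pi(A)$. Thus (2.2) gives
$$\log\|S_T1_A\|_a\ge\log z_T-yH(\rho_T)\ge y\log\pi(A).$$
Lemma 4.2, applied to $N(u)=\|S_Tu\|_a^{1/\theta}$, yields
$$\frac1\theta\log\|S_Tu\|_a\ge\log\|u\|_{\theta/y'}-D_0 .$$
In case (a) we take $y'=y+\frac14$ and some finite $D_0$. In case (b) we take $y'=y$ and $D_0=0$.

Define $\varepsilon$ by $1-\varepsilon=y'/(y+\frac12)$. Put $r=\varepsilon\theta/y'$, and take $T'$ from Proposition 4.4. Let $u=f^\varepsilon$, and let $\nu$ be the maximizer in (2.1) for $\|S_Tu\|_a$. By (4.4),
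$$\begin{aligned}
\varepsilon\log\|f\|_r-D_0&\le\frac1\theta\Big(\int\log S_Tu\,d\nu-\frac12H(\nu)\Big)-\frac{y+\frac12}\theta H(\nu)\\
&\le\frac\varepsilon{\theta_{T'}}\int\log S_{T'}f\,d\nu-\frac\varepsilon{(1-\varepsilon)r}H(\nu)\\
&\le\frac\varepsilon{\theta_{T'}}\log\|S_{T'}f\|_r .
\end{aligned}$$
The last step uses $\theta_{T'}\ge1-\varepsilon$ and (2.1). This proves (4.5) with $D=D_0/\varepsilon$. In case (b), $\varepsilon=1/(2y+1)$. ∎

### 4.3 A necessary and sufficient condition, and cutoff

Let $q(t)\in[0,1]$ be the largest exponent for which the inequality in (RHC) holds at time $t$.

**Theorem 4.7 (Dimension-free decay for arbitrary targets).** *For all $\alpha,\beta,t>0$,*

$$1-\sqrt{3e^{\beta t}/R}\le\eta_\infty(t)\le64R^2e^{-2\beta t},\qquad\frac{1-e^{-\beta t}}R\le q(\alpha t)\le\frac{e^{\beta t}}R.\tag{4.6}$$

*Consequently, the following are equivalent:*

*(i) $\eta_\infty(T)<1$ for some $T$;*

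*(ii) $\eta_\infty(t)\le Ce^{-2\beta t}$ for some $C$ and all $t$;*

*(iii) $R<\infty$;*

*(iv) (RHC) holds.*

**Proof.** *Lower bound on $\eta_\infty$.* Suppose that $\eta_\infty(t)<1$. Apply Proposition 4.6(b) with $T=t$ and $y=1/(1-\eta_\infty(t))$. Iteration gives
$$e^{\beta jT'}\log\|S_{jT'}f\|_r\ge\log\|f\|_r\qquad(j\in\mathbb N).$$
Thus $\Phi(f)\ge\log\|f\|_r$. Proposition 4.3 gives $R\le1/r\le3y^2e^{\beta t}$, which is the claim.

*Upper bound on $\eta_\infty$.* We may assume $\delta:=8Re^{-\beta t}<1$. Put $t_1=\beta^{-1}\log2$ and $T=t-t_1>0$, so that $\delta=4R\theta_T$.

Let $u\in\mathcal A$ be the density of $\rho_0$ on any power, and let $v=S_{t_1}u$. Lemma 2.1(c) gives $\|v^2\|_1\le1$. By (4.2) and (4.3),
$$\Phi(v^2)\le0,\qquad0\ge\Phi(v)=\tfrac12\Phi(u)\ge-\tfrac R2H(\rho_0).$$
Convexity then gives $\Phi(v^{1+\delta})\le(1-\delta)\Phi(v)$.

Apply (4.4) to $v$, with $\varepsilon=1/(1+\delta)$ and $\nu=\rho_t$. The density of $\rho_t$ is proportional to $S_Tv$. So the left side equals
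$$\frac1{\theta_T}\Big(\log\|S_Tv\|_1+\frac12H(\rho_t)\Big)\ge\Phi(v)+\frac{H(\rho_t)}{2\theta_T}.$$
For the right side, (2.1), Proposition 4.3, and (4.2) give
$$\int\log S_{T'}(v^{1+\delta})\,d\rho_t\le\theta_{T'}\Phi(v^{1+\delta})+RH(\rho_t).$$
Also $\varepsilon R/\theta_{T'}\le R/\delta=1/(4\theta_T)$. Therefore
$$\frac{H(\rho_t)}{4\theta_T}\le\frac{\Phi(v^{1+\delta})}{1+\delta}-\Phi(v)\le-\frac{2\delta}{1+\delta}\Phi(v)\le\delta RH(\rho_0).$$
This says $H(\rho_t)\le\delta^2H(\rho_0)$.

*Bounds on $q$.* The inequality in (RHC) tensorizes. To see this, apply it in one variable, move the other semigroup out of $\|\cdot\|_q$ by the reverse Minkowski inequality, and apply it in the other variable.

The first half of Corollary 4.5 now gives $\Phi(u)\ge\log\|u\|_{\theta_tq(\alpha t)}$ on all powers. So $\theta_tq(\alpha t)\le1/R$. The second half, with $u=f^{1-\theta_t}$, and Proposition 4.3 give $\|P_{\alpha t}f\|_0\ge\|f\|_{(1-\theta_t)/R}$. The equivalences follow from (4.6). ∎

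No exponent larger than $2\beta$ works for all targets in (ii). For $\pi=\mathcal N(0,s^2)$ and $\rho_0=\mathcal N(m,s^2)$, the solution is a Gaussian with the same variance and
$$H(\rho_t)=e^{-2(\beta+\alpha/s^2)t}H(\rho_0).$$

### 4.4 Semiconvex potentials: Talagrand's inequality

**Theorem 4.8 (Talagrand's inequality characterizes dimension-free decay).** *For every target,*

$$c_{\rm LSI}\le c_{\rm HK}\le c_{\rm T}.\tag{4.7}$$

*Under (SC), the conditions of Theorem 4.7 are equivalent to (T). In that case (1.2) holds, $c_{\rm HK}\to c_{\rm T}$ as $\beta/\alpha\to\infty$, and on every power*

$$H(\rho_t)\le64e^2\Big(1+\frac{\beta+\alpha K}{\alpha c_{\rm T}}\Big)^2e^{-2\beta t}H(\rho_0).\tag{4.8}$$

All three constants in (4.7) coincide for Gaussian targets. The proof uses three lemmas from the appendix.

**Proof.** Suppose that $c_{\rm LSI}>0$, and put $r=\alpha c_{\rm LSI}/(\alpha c_{\rm LSI}+\beta)$. By (4.1) and (F3), $e^{\beta t}\log\|S_tu\|_r$ is nondecreasing on every power. Hence $\Phi(u)\ge\log\|u\|_r$, and Proposition 4.3 gives $c_{\rm HK}\ge c_{\rm LSI}$.

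Suppose next that $R<\infty$. On any power, let $f$ be bounded, nonconstant, $1$-Lipschitz, and of mean zero. Put
$$\Lambda(\lambda)=\log\|e^{\lambda f}\|_1,\qquad Q=\sup_{\lambda>0}\Lambda(\lambda)/\lambda^2\in(0,\infty).$$
Proposition 4.3 and Lemma A.1 give, for $m>0$,
$$R\,\Lambda(m/R)\le\Phi(e^{mf})\le\frac{\alpha Qm^2}{\alpha+\beta Q}.$$
Divide by $m^2$ and take the supremum. This yields $\alpha+\beta Q\le\alpha R$, that is, $Q\le1/c_{\rm HK}$. Hence $\pi^{\otimes n}(f\ge s)\le e^{-c_{\rm HK}s^2/4}$ for $s\ge0$.

Now let $\pi^{\otimes n}(A)\ge\frac12$ and $g=\min\{\operatorname{dist}(\cdot,A),s\}$. The lower tail bound for $g$ shows that its mean is at most $s_0=2\sqrt{\log 2/c_{\rm HK}}$. The upper tail bound then verifies the criterion in (F3). Thus $c_{\rm T}\ge c_{\rm HK}$, which is the first inequality in (1.2).

Finally, assume (SC) and (T). Lemma A.2 with $\nu_1=\pi$, together with (2.1), gives
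$$\frac1{q(t)}\le1+\frac{1/t+K}{c_{\rm T}}.$$
By (4.6), $R\le e/q(\alpha/\beta)$. This proves the second inequality in (1.2), and hence (4.8). The limits follow from (4.7) and Lemma A.3. ∎

### 4.5 HK gradient flows of positive measures

**Corollary 4.9.** *Assume (RHC), for instance (SC) and (T). The HK flow from $\mu_0=z_0\rho_0$, with $z_0>0$ and $H(\rho_0)<\infty$, satisfies*
$$\int\varphi_1\Big(\frac{d\mu_t}{d\pi}\Big)d\pi\le\max\{1,z_0\}\Big(64R^2H(\rho_0)+\tfrac12\big(|\log z_0|+RH(\rho_0)\big)^2\Big)e^{-2\beta t}.$$

**Proof.** By approximation we may take $\rho_0$ regular. The left side equals $z_tH(\rho_t)+\varphi_1(z_t)$. By (2.4),
$$z_t\le\max\{1,z_0\},\qquad|\log z_t|\le\theta_t\big(|\log z_0|+RH(\rho_0)\big).$$
Now use $\varphi_1(z)\le\frac12\max\{1,z\}\log^2z$ and (4.6). ∎

## 5 Global decay for a single target

**Theorem 5.1 (Decay in fixed dimension).** *There are $C,c>0$ with $H(\rho_t)\le Ce^{-ct}H(\rho_0)$ for all $\rho_0$ and $t$ if and only if (P) and (RHB) hold. Condition (RHB) implies Gaussian tails, and under (SC) it is equivalent to them.*

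**Proof.** By Corollary 4.5, (RHB) is equivalent to the existence of $r\in(0,1)$ and $D\ge0$ such that

$$\Phi(u)\ge\log\|u\|_r-D\qquad(u\in\mathcal A).\tag{5.1}$$

*Sufficiency.* Let $\rho_0$ be regular. By (5.1), (4.3), (2.2), and the monotonicity of the entropy,
$$(e^{\beta t}-1)H(\rho_t)\le H(\rho_0)/r+D.$$
So the entropy is halved in a fixed time whenever $H(\rho_0)\ge1$.

Now let $\rho=u\pi$ have $H(\rho)\le1$. Where $u\le e^2$, we have
$$\varphi_1(u)\le(2\sqrt u+1)(\sqrt u-1)^2\le7(\sqrt u-1)^2.$$
Where $u>e^2$, we have $\varphi_1(u)\le u\log u\le2u(\log u-H(\rho))^2$. By (3.2) and (P),
$$H(\rho)\le\frac4{c_{\rm P}}I(\rho)+2\operatorname{Var}_\rho\log u.$$
Hence (2.3) also halves the entropy in a fixed time when $H(\rho_0)\le1$. Thus $\eta_1(T)\le\frac12$ for some $T$.

*Necessity of (P).* Choose $T$ with $\eta_1(T)\le\frac18$. Let $0<\pi(A)\le\frac12$, and start the flow from $1_{A^c}$. Then $H(\rho_0)\le2\pi(A)$ and $z_T\ge\frac12$. Jensen's inequality gives
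$$\pi(A)\,\varphi_1\big(\rho_T(A)/\pi(A)\big)\le H(\rho_T)\le\pi(A)/4.$$
Since $\varphi_1>\frac14$ on $[0,\frac14]$, we get $\rho_T(A)\ge\pi(A)/4$. By Lemma 2.1(c) and Jensen's inequality,
$$\frac18\le\frac1{\pi(A)}\int_AS_T1_{A^c}\,d\pi\le\Big(\frac1{\pi(A)}\int_AP_{\alpha T}1_{A^c}\,d\pi\Big)^{\theta_T}.$$
So (F1) gives (P).

*Necessity of (RHB).* Take $T',r,D$ from Proposition 4.6(a), and write $\theta=\theta_{T'}$. Let $f\in\mathcal A$ satisfy $1_A\le f\le1$, with $\ell=-\log\pi(A)<\infty$. Let $j\ge0$ be the least integer with $\theta^j(1+\ell)\le1$. Iterating (4.5) shows that $v=S_{jT'}f\le1$ satisfies
$$\|v\|_1\ge\|v\|_r\ge\delta:=\exp\Big(-\frac1r-\frac D{1-\theta}\Big).$$

We now use the argument of Nash (1958). Since $P_sv\le1$ has mean at least $\delta$, we have $\pi(P_sv\ge\delta/2)\ge\delta/2$. The function $G(s)=-\int\log P_sv\,d\pi$ therefore satisfies
$$\dot G=-\mathcal E(\log P_sv)\le-c_{\rm P}\operatorname{Var}_\pi\log P_sv\le-\frac{c_{\rm P}\delta}2\Big(G-\log\frac2\delta\Big)_+^2 .$$
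It follows that $G(\alpha)\le C_1:=\log(2/\delta)+2/(\alpha c_{\rm P}\delta)$.

Corollary 4.5 with $t=1$, and $v^{\theta_1}\ge v$, give $\Phi(v)\ge-e^\beta C_1$. Since $\theta^{-j}\le(1+\ell)/\theta$,
$$\Phi(f)=\theta^{-j}\Phi(v)\ge-C_2(1+\ell),$$
where $C_2$ does not depend on $A$ or $f$. Lemma 4.2, applied to $e^\Phi$, gives an inequality of the form (5.1).

*Gaussian tails.* Let $f$ be bounded, $1$-Lipschitz, and of mean zero. By (5.1) and Lemma A.1,
$$\log\int e^{\lambda f}d\pi\le rD+\frac{\alpha\lambda^2}{\beta r}\qquad(\lambda\in\mathbb R).$$
So $\pi(|f|>s)\le Ce^{-cs^2}$, uniformly in $f$. Apply this to the centred versions of $\min\{|x|,m\}$. The means of these truncations stay within a bounded distance of their medians, so they are bounded in $m$. Letting $m\to\infty$ gives Gaussian tails.

Conversely, Gaussian tails and the Gibbs principle give $W_2^2(\nu,\pi)\le C(1+H(\nu))$. Under (SC), Lemma A.2 with $\nu_1=\pi$ and (2.1) then give (RHB). ∎

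**Example 5.2 (The rows of Table 1 differ).** The first measure satisfying (T) but not (LSI) is due to Cattiaux and Guillin (2006). We use the criterion of Gozlan (2012). An even probability measure on $\mathbb R$ satisfies (T) if and only if it satisfies (P) and, for some $C,c>0$,

$$\pi([x+a,\infty))\le Ce^{-ca^2}\pi([x,\infty))\qquad(x,a\ge0).\tag{5.2}$$

For $j=1,2$, let $V_j$ be even, of class $C^2$, and normalized, with
$$V_j'(x)=\big(1+x^2\sin^{2j}(\log x)\big)^{1/2}\qquad(x\ge1).$$
Both second derivatives are bounded, and both targets have Gaussian tails. Both satisfy (P) by Muckenhoupt's criterion, because $V_j'\ge1$ on $[1,\infty)$. Let $x_k\to\infty$ be the zeros of $\sin\log x$.

Take $j=1$. For $x\ge0$ and $a\ge2$, substituting $t=\log y$ gives
$$\int_{x+a/2}^{x+a}y\,|\sin\log y|\,dy\ge ca^2 .$$
Here we used that the integral of $|\sin|$ over any interval of length $l\le1$ is at least a constant times $l^2$. Hence $V_1(x+a)-V_1(x)\ge ca^2-C$, and (5.2) holds.

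However, $V_1'\le3$ on $[x_k,x_k+1]$. Densities proportional to the square of a fixed smooth bump on these intervals have bounded Fisher information. Their entropy is at least $-\log\pi([x_k,x_k+1])\to\infty$. So the flow decays at rate $2\beta$ on all powers, although no Łojasiewicz inequality holds.

Take $j=2$. Now $V_2'\le3$ on $[x_k,x_k+\sqrt{x_k}]$. For $a=\sqrt{x_k}-1$,
$$\pi([x_k+a,\infty))\ge e^{-3(a+1)}\pi([x_k,\infty)).$$
So (5.2) fails. The flow decays exponentially for $\pi$, but $\eta_\infty\equiv1$.

**Remark 5.3 (The role of birth and death).** Let $\beta=0$ and assume (SC). The standard estimate $I(\rho_t)\le e^{2\alpha Kt}I(\rho_0)$ gives
$$H(\rho_0)-H(\rho_T)\le\alpha Te^{2\alpha KT}I(\rho_0).$$
Hence $\eta_1(T)<1$ already forces (LSI). The larger classes in Table 1 appear as soon as $\beta>0$, and they do not depend on its value.

## Appendix A. Further proofs and technical results

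The first lemma combines the Herbst argument with the exponential weights of Davies (1989).

**Lemma A.1.** *Let $f$ be bounded, nonconstant, $1$-Lipschitz, and of mean zero. Let $\Lambda(\lambda)=\log\int e^{\lambda f}d\pi$ and $Q=\sup_{\lambda>0}\Lambda(\lambda)/\lambda^2$. For every target and every $m>0$,*
$$\Phi(e^{mf})\le\frac{\alpha Qm^2}{\alpha+\beta Q}\le\frac{\alpha m^2}\beta .$$

**Proof.** Put
$$\kappa=\frac\alpha{2Q},\qquad\gamma=\beta+\kappa,\qquad a=\frac{2\gamma}{\beta+2\kappa}>1,\qquad b_t=\frac{am\beta}\gamma e^{-\gamma t}.$$
Let $w_t=\log S_t(e^{mf})$, $F(t)=\log\int e^{aw_t-b_tf}d\pi$, and $\nu_t=e^{aw_t-b_tf-F(t)}\pi$. Then
$$\dot F+\beta F=-\alpha a\int\big((a-1)|\nabla w_t|^2-b_t\nabla f\cdot\nabla w_t\big)d\nu_t+\Big(\kappa b_t\int f\,d\nu_t-\beta H(\nu_t)\Big).$$
The first term is at most $\frac{\alpha ab_t^2}{4(a-1)}=Q\kappa\gamma b_t^2/\beta$. By (2.1), the second is at most $\beta\Lambda(\kappa b_t/\beta)\le Q\kappa^2b_t^2/\beta$.

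We have $e^{\beta t}b_t^2=b_0^2e^{-(\gamma+\kappa)t}$ and $F(0)=\Lambda(\kappa b_0/\beta)$. Integration gives
$$e^{\beta t}F(t)\le\frac{Q\kappa^2b_0^2}{\beta^2}+\frac{Q\kappa b_0^2}\beta=\frac{Q\kappa a^2m^2}\gamma .$$
By Jensen's inequality, $F(t)\ge a\int w_t\,d\pi$. Letting $t\to\infty$ gives $\Phi(e^{mf})\le Q\kappa am^2/\gamma$, which is the claim. ∎

The next lemma is the dual form of a familiar type of bound on the Schrödinger cost.

**Lemma A.2.** *Assume (SC). Let $f\in\mathcal A$ and $t>0$. Let $\nu_0,\nu_1$ be probability measures with finite second moments and finite entropy. Then*
$$\int\log P_tf\,d\nu_1\ge\int\log f\,d\nu_0-H(\nu_0)-\frac14\Big(\frac1t+K\Big)W_2^2(\nu_0,\nu_1).$$

**Proof.** Let $s=t/2$ and $g=1/P_sf$. By symmetry, $\int fP_sg\,d\pi=1$. So (2.1) gives
$$0\ge\int\log f\,d\nu_0+\int\log P_sg\,d\nu_0-H(\nu_0).$$
Let $\bar\nu$ be a $W_2$-midpoint of $\nu_0$ and $\nu_1$. Put $M=\frac18(\frac1t+K)W_2^2(\nu_0,\nu_1)$. Integrating (F4) against optimal couplings gives
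$$\int\log P_sg\,d\nu_0\ge-\int P_s\log P_sf\,d\bar\nu-M,\qquad\int\log P_tf\,d\nu_1\ge\int P_s\log P_sf\,d\bar\nu-M.$$
Add the three inequalities. ∎

**Lemma A.3.** *Under (SC) and (T), $\liminf_{\beta/\alpha\to\infty}c_{\rm HK}\ge c_{\rm T}$.*

**Proof.** We work on an arbitrary power, which has the same $K$ and $c_{\rm T}$. Fix $h>0$ and $m\in\mathbb N$, and put $\Sigma=\sum_{j=1}^me^{-jh}$.

For regular $\nu$, let $W=W_2(\nu,\pi)$. Choose $\nu_0=\nu,\nu_1,\dots,\nu_m=\pi$ along the geodesic, with $W_2(\nu_{j-1},\nu_j)=e^{-jh}W/\Sigma$. By (F4), $H(\nu_j)\le H(\nu)+KW^2/8$.

Let $u\in\mathcal A$ and $u_j=S_{jh/\beta}u$. Lemma 2.1(c) gives $u_j\ge P_{\alpha h/\beta}(u_{j-1}^{e^{-h}})$. By Lemma A.2,
$$e^{jh}\int\log u_j\,d\nu_j\ge e^{(j-1)h}\int\log u_{j-1}\,d\nu_{j-1}-e^{jh}H(\nu_{j-1})-\Big(\frac\beta{\alpha h}+K\Big)\frac{e^{-jh}W^2}{4\Sigma^2}.$$
Sum over $j$, and use (4.2) and (T). We obtain
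$$\Phi(u)\ge\int\log u\,d\nu-\Big(\frac\beta{\alpha h\Sigma c_{\rm T}}+C\Big)H(\nu),$$
where $C>1$ depends only on $h,m,K,c_{\rm T}$. By (2.1) and Proposition 4.3, $R\le\beta/(\alpha h\Sigma c_{\rm T})+C$. Thus $\liminf c_{\rm HK}\ge h\Sigma c_{\rm T}$. Finally, $h\Sigma\to1$ as $m\to\infty$ and then $h\to0$. ∎
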